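\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks
\newcommand{\T}{^{\mathrm T}}
\newcommand{\um}{\underline{\mu}}
\newcommand{\cS}{\mathcal S}
\newcommand{\SINR}{\mathsf{SINR}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Xo}{\bar{\bm X}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title{The Sharp No-False-Positive Threshold of Proximal Gradient-Based Unfolding for Massive Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unfolded proximal gradient networks perform joint activity detection and channel estimation at low complexity. Zou, Zhou, Chen, and Eldar showed that their network with a minimax concave penalty and momentum converges linearly without false positives. Their coherence condition, however, admits only $s=O(\sqrt L)$ active devices for pilots of length $L$. We find the exact condition for Gaussian pilots, matched-filter weights, and isotropic channels. With $N$ devices and $M\le 6.5\log N$ real receive dimensions, the boundary is
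\[
\tfrac M2\big[\SINR-\log(1+\SINR)\big]=\log N,
\]
where $\SINR$ is the signal-to-interference-plus-noise ratio when every device has the smallest admissible gain. Above the boundary, explicit parameters detect almost all active devices with no false positive in any layer. If the oracle least-squares estimate is also separated from the noise level, the network converges to it at an eventual rate close to $\sqrt{s/L}$. Below the boundary, for equal gains, no step sizes, thresholds, momenta, or depth can detect a fixed fraction of the active devices before a false positive occurs. Without noise, the critical pilot length is determined for every $M$.
\end{abstract}

\section{Introduction}

In grant-free random access, a base station (BS) must find the active devices and estimate their channels from superposed non-orthogonal pilots \cite{liuyu}. This task, joint activity detection and channel estimation (JADCE), is the recovery of a row-sparse matrix. Algorithm unfolding \cite{lista} treats it with a network whose layers are thresholding iterations with tunable parameters.

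Much of the convergence theory of these networks rests on the \emph{no-false-positive property}, which says that every layer is supported on the true support. The authors in \cite{chen18,alista} used it to prove linear convergence, and the authors in \cite{shi} extended the argument to row sparsity. Momentum was shown in \cite{hyper} to improve the eventual rate, and to give superlinear convergence when the parameters are tuned to each instance. Zou, Zhou, Chen, and Eldar \cite{zou} combined momentum with the row-wise minimax concave penalty (MCP). They proved the no-false-positive property and an accelerated rate for the resulting network, ALPGM-MM. All these results require $(2s-1)\phi<1$, where $s$ is the sparsity and $\phi$ is a mutual coherence, as does the recent account in \cite{melnyk}. This condition forces the pilot length to grow like $s^2$.

More is known about other methods under random models. For one measurement vector, about $2s\log N$ Gaussian measurements suffice for orthogonal matching pursuit \cite{tropp,fletcher}, and this is the threshold for support recovery by LASSO \cite{wainwright}. The authors in \cite{owj} found the corresponding threshold for the group LASSO minimizer with a fixed number of measurement vectors. The benefit of random channels was studied in \cite{eldar}. Message passing with James--Stein shrinkage approaches one measurement per active row when there are many channels \cite{djm,dey}, but it does not keep its iterates inside the true support. These works do not determine when an unfolded network can avoid false positives. In particular, a converse for one convex minimizer says nothing about a network with freely chosen parameters in every layer.

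In this paper, we answer this question for ALPGM-MM without changing its architecture. Our contributions are the following.
\begin{itemize}
\item We give explicit parameters under which the network has no false positives and converges linearly above a boundary that involves the pilot length, the number of antennas, and the noise level (Theorem~1). The boundary is of the classical form $2s\log N/M$ for few antennas and no noise. It takes a different form when $M$ is of order $\log N$, where the number of active devices is proportional to the pilot length.
\item We prove a converse with the same constant (Theorem~2). It holds for every parameter sequence and for unlimited depth, so training the scalar parameters cannot move the boundary.
\item For arbitrary pilots, we also improve the eventual rate and the error floor of \cite{zou} under the hypotheses of that paper (Theorem~3).
\end{itemize}

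Several ingredients are borrowed. Comparing an algorithm with a run confined to the true support is the device of \cite{tropp,fletcher}. Thresholds proportional to the residual level appear in \cite{stomp}, and geometrically decreasing thresholds in \cite{zarka,ndaoud}. Switching on momentum after the support is found follows \cite{hyper,zou}, with the tuning of \cite{polyak} (see \cite{pedregosa} for random matrices). The new steps are a progress bound with the exact constant, valid for all sets of undetected devices at once, and an exchangeability argument that handles all depths in the converse.

Section II sets up the model. Section III states the results, Section IV compares them with earlier guarantees, and Section V concludes. The proofs are in the Appendix.

\emph{Notations:} Logarithms are natural, and $\|\cdot\|$ is the Euclidean or spectral norm. The set of nonzero rows of $\bm X$ is $\supp(\bm X)$. An index subscript selects columns of the pilot matrices $\bm S$ and $\bm A$, and rows of channel matrices and iterates.

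\section{System Model and Problem Formulation}

\subsection{System Model}

There are $N$ devices, of which a fixed unknown set $\cS$ of size $s$ is active. As in the analysis of \cite{zou}, we work with a real system
\begin{equation}
\bm Y=\bm S\bm X^*+\bm Z\in\mathbb R^{L\times M},\qquad \supp(\bm X^*)=\cS .
\end{equation}
Complex channels with real pilots take this form when real and imaginary parts are placed side by side, so that $M$ is twice the number of antennas. Except in Sections II-C and III-C, the following objects are independent.
\begin{itemize}
\item The pilot matrix $\bm S=[\bm s_1,\dots,\bm s_N]$ has i.i.d.\ $\mathcal N(0,1/L)$ entries.
\item For $i\in\cS$, $\bm X^*_i=r_i\bm U_i$. The directions $\bm U_i$ are i.i.d.\ uniform on the unit sphere of $\mathbb R^M$, and the gains $r_i\in[\um,\mu]$ are arbitrary unknown numbers. We put $\kappa=\mu/\um$.
\item The noise $\bm Z$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries, with $\sigma\ge0$.
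\end{itemize}
Independent Rayleigh fading has this form conditionally on the row norms.

\subsection{Problem Formulation}

For $\theta,\eta\ge0$ with $2\theta\eta\le1$, the MCP proximal operator $P_{\theta,\eta}$ keeps the direction of each row and changes its norm $t$ to
\begin{equation}
\begin{cases}
0,& t\le\theta,\\
(t-\theta)/(1-2\theta\eta),&\theta<t\le 1/(2\eta),\\
t,& t>1/(2\eta).
\end{cases}
\end{equation}
It moves each row by at most $\theta$. The case $\eta=0$ is soft thresholding, and $2\theta\eta=1$ is hard thresholding. Starting from $\bm X^{-1}=\bm X^0=\bm 0$, ALPGM-MM computes
\begin{equation}\label{net}
\bm X^{k+1}=P_{\theta_k,\eta_k}\Big(\bm X^k+\gamma_k\bm B(\bm Y-\bm S\bm X^k)+\beta_k(\bm X^k-\bm X^{k-1})\Big).
\end{equation}
For Gaussian pilots we take $\bm B=\bm S\T$. We ask when parameters that do not depend on the realization allow \eqref{net} to find the active devices while keeping $\supp(\bm X^k)\subseteq\cS$.

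Let $\bm A=\bm S_{\cS}$. The benchmark for estimation is the oracle least-squares estimate $\Xo$, which equals $\bm A^\dagger\bm Y$ on $\cS$ and vanishes elsewhere. For $L>s+1$, its mean square error is $sM\sigma^2L/(L-s-1)$.

\subsection{Existing Guarantee}

Suppose that $\bm B\bm S$ is symmetric, has unit diagonal, and has off-diagonal entries of modulus at most $\phi$. Suppose also that $|\cS|\le s$, that the active rows have norms in $[\um,\mu]$, that $\sum_i\|\bm B_{i,:}\|\le\mu_B$, and that $\|\bm Z\|_F\le\epsilon_z$. If $c_{\phi s}=(2s-1)\phi<1$, then \cite[Theorem~1]{zou} gives the no-false-positive property, the eventual rate $1-\sqrt{1-c_{\phi s}}$, and the error floor $(1+s)\mu_B\epsilon_z/(1-c_{\phi s})$. Its proof assumes a noise bound that implies
\begin{equation}\label{oldnoise}
\mu_B\epsilon_z\le\frac{(1-c_{\phi s})\,\um}{6(1+s)} .
\end{equation}
When $N\ge2L$, the Welch bound makes $\phi$ at least of order $L^{-1/2}$. Thus the guarantee covers only $s=O(\sqrt L)$.

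\section{Proposed Parameters and Sharp Threshold}

Put $\alpha=s/L$ and define
\begin{equation}
\SINR=\frac{1}{\alpha+M\sigma^2/\um^2},\qquad I(x)=\frac{x-\log(1+x)}{2}.
\end{equation}
Let $\delta_*>0$ solve $MI(\delta_*)=\log N$, and let $\delta_0=\max\{1,\delta_*\}$. We have $\delta_*\ge1$ exactly when $M\le\log N/I(1)\approx6.52\log N$.

\subsection{Convergence Above the Threshold}

Given $\varepsilon,\tau,\gamma\in(0,1)$, set
\begin{gather}
d=(1+\varepsilon/2)\delta_0,\qquad q_k=4\mu\sqrt s\,(1-\gamma^4)^k,\qquad \rho=\frac{\sqrt s+\sqrt{2\log N}}{\sqrt L},\\
\lambda_\infty^2=\max\big\{(1+d)(1-\alpha)M\sigma^2,\ \tau\um^2\big\},\qquad \lambda_k^2=\lambda_\infty^2+(1+d)q_k^2/L .
\end{gather}
Let $K_1$ be the first $k$ with $q_k\le\tau\um\sqrt s$, and $K_2$ the first $k$ with $q_k\le\gamma\um$. With $\bar\theta=(1+\varepsilon/10)\lambda_\infty$, the proposed parameters are
\begin{equation}\label{par}
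(\gamma_k,\beta_k,\theta_k,\eta_k)=
\begin{cases}
\big(\gamma,\ 0,\ \gamma\lambda_k,\ 1/(4\gamma\lambda_k)\big),&k<K_2,\\
\big(1/(1+\rho^2),\ 0,\ \bar\theta,\ 1/(2\bar\theta)\big),&k=K_2,\\
\big(1,\ \rho^2,\ \bar\theta,\ 1/(2\bar\theta)\big),&k>K_2.
\end{cases}
\end{equation}

\begin{theorem}
For every $\varepsilon\in(0,1)$ there are $\tau,\gamma,c\in(0,1)$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Let $M\ge1$, $C_\varepsilon\le s\le N/2$, $\kappa\log N\le s^c$, and
\begin{equation}\label{above}
\SINR\ge(1+\varepsilon)\delta_0 .
\end{equation}
Then $K_1\le C_\varepsilon\log(2\kappa)$ and $K_2\le C_\varepsilon\log(\kappa s)$. With probability at least $1-N^{-\varepsilon/6}$, the network \eqref{net} with parameters \eqref{par} satisfies both statements below.
\begin{enumerate}
\item[(i)] We have $|\supp(\bm X^{K_1})|\ge(1-\varepsilon)s$ and, for all $k\le K_1$,
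\begin{equation}\label{lin}
\supp(\bm X^k)\subseteq\cS,\qquad \|\bm X^k-\Xo\|_F\le C_\varepsilon\,\mu\sqrt s\,(1-\gamma^4)^k .
\end{equation}
\item[(ii)] If the oracle estimate satisfies
\begin{equation}\label{sep}
\min_{i\in\cS}\|\Xo_i\|^2\ge(1+\varepsilon)(1+\delta_0)\frac{M\sigma^2}{1-\alpha},
\end{equation}
then \eqref{lin} holds for all $k\le K_2$ and, for all $j\ge0$,
\begin{equation}\label{acc}
\supp(\bm X^{K_2+j})=\cS,\qquad \|\bm X^{K_2+j}-\Xo\|_F\le\um\,(j+1)\rho^j .
\end{equation}
\end{enumerate}
On the same event, \eqref{sep} holds whenever $\sigma^2(M+\log N)\le c\um^2$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The thresholds have a simple meaning. If the part of the residual in the range of $\bm A$ has norm $q_k$, then $\lambda_k$ lies above the largest correlation between the residual and an inactive pilot. Condition \eqref{above} ensures that the iteration cannot stall at such a threshold, whichever devices remain undetected. For bounded $\kappa$, part (i) needs a number of layers that does not grow with the system. In part (ii), the eventual rate is $\rho=(1+o(1))\sqrt{s/L}$ as $s\to\infty$.

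\subsection{Failure Below the Threshold}

\begin{theorem}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $C_\varepsilon$ with the following property. Let $C_\varepsilon\le s\le\min\{L,N/2\}$, $\log N\le s^c$, $\delta_*\ge1$, and $r_i=\um$ for all $i\in\cS$. Suppose that
\begin{equation}\label{below}
\SINR\le(1-\varepsilon)\delta_* .
\end{equation}
Fix any parameter sequence $\{\gamma_k,\beta_k,\theta_k,\eta_k\}_{k\ge0}$. With probability at least $1-\exp(-s^c)$, the following holds for all $k$ simultaneously. If $\bm X^1,\dots,\bm X^k$ are supported in $\cS$, then
\begin{equation}
\Big|\bigcup_{j\le k}\supp(\bm X^j)\Big|<\varepsilon s,\qquad\text{and hence}\qquad \|\bm X^k-\bm X^*\|_F^2\ge(1-\varepsilon)\|\bm X^*\|_F^2 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

Theorems 1 and 2 exhibit an all-or-nothing transition when $\delta_*\ge1$. For the worst admissible gains, the fraction of active devices that can be found before the first false positive jumps from $0$ to $1$ at $MI(\SINR)=\log N$. The left side is the Kullback--Leibler divergence from $\mathcal N(\bm 0,(1+\SINR)\bm I_M)$ to $\mathcal N(\bm 0,\bm I_M)$.

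Theorem 2 covers parameters trained on independent data, and it includes soft thresholding and networks without momentum. By a union bound, it also covers parameters selected with full knowledge of the instance from a fixed list of $\exp(s^c/2)$ sequences, with failure probability $\exp(-s^c/2)$.

Now let $\sigma=0$ and $\um<\mu$. Then \eqref{sep} is automatic and $\Xo=\bm X^*$. If $L<s$, no receiver recovers $\bm X^*$ with positive probability for all admissible gains. Indeed, for independent uniform gains, $\bm X^*_{\cS}$ has a density, so its law given $(\bm S,\bm Y)$ has no atoms. Therefore, for every $M$ and under the size conditions of the theorems, the critical pilot length for exact recovery without false positives is
\begin{equation}\label{crit}
L=s\max\{1,\delta_*\}.
\end{equation}

\subsection{Arbitrary Pilot Sequences}

The last stage of our analysis also sharpens the deterministic guarantee.

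\begin{theorem}
In the setting of Section II-C, let $0<c_{\phi s}<1$ and $\mu_B\epsilon_z\le(1-c_{\phi s})\um/12$. Put
\[
\rho_0=\frac{(s-1)\phi}{1+\sqrt{1-(s-1)^2\phi^2}} .
\]
There are parameters and an integer $K_0\le\lceil\log(12\kappa)/\log(1/c_{\phi s})\rceil$ such that, for all admissible $(\bm X^*,\bm Z)$, no layer has a false positive and
\begin{equation}
\|\bm X^{K_0+j}-\bm X^*\|_F\le\tfrac12\um\sqrt s\,(j+1)\rho_0^j+2\mu_B\epsilon_z,\qquad j\ge0 .
\end{equation}
\end{theorem}
\begin{proof} See Appendix D. \end{proof}

The noise condition follows from \eqref{oldnoise}. Moreover, $\rho_0<0.27\,c_{\phi s}$, whereas $1-\sqrt{1-c_{\phi s}}\ge c_{\phi s}/2$.

\section{Performance Comparison}

Table~I compares the guarantees. The comparison is analytical, and we report no simulations.

\begin{table}[h]
\centering
\caption{Guarantees for ALPGM-MM without false positives}
\begin{tabular}{lccc}
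\toprule
&\cite[Theorem 1]{zou}&Theorem 3&Theorem 1(ii)\\
\midrule
Type&uniform&uniform&high probability\\
Active devices ($\sigma=0$)&$O(\sqrt L)$&$O(\sqrt L)$&$L/((1+\varepsilon)\delta_0)$, sharp\\
Eventual rate&$1-\sqrt{1-c_{\phi s}}$&below $0.27\,c_{\phi s}$&$(1+o(1))\sqrt{s/L}$\\
Limiting error&$(1+s)\mu_B\epsilon_z/(1-c_{\phi s})$&$2\mu_B\epsilon_z$&that of the oracle\\
\bottomrule
\end{tabular}
\end{table}

For $M=o(\log N)$, we have $\delta_*\sim2\log N/M$. Then \eqref{crit} has the constant known for matching pursuit and LASSO \cite{fletcher,wainwright,owj}, and Theorem~2 shows that concavity, momentum, and training cannot improve on it. For $M$ of order $\log N$, the expression $2s\log N/M$ underestimates the pilot length. For example, $L=2s$ requires $M\approx2.22\log N$ instead of $\log N$. At the other end, $M\ge6.52\log N$ suffices for every fixed load $s/L<1$, so the constant does not diverge as the load approaches one.

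Theorems 1 and 2 concern real Gaussian pilots with $\bm B=\bm S\T$. They do not cover weights optimized jointly over all pilots. Theorem~1 uses the values of $s$ and $\sigma$ and restricts $\kappa$ to a small power of $s$, and its constants are not designed for small systems. Theorem~2 does not exclude recovery through iterates that contain false positives.

\section{Conclusion}

We located the boundary between success and failure of ALPGM-MM under the no-false-positive requirement for Gaussian pilots. Explicit parameters work above the boundary and, under the separation condition \eqref{sep}, reach the oracle estimate at an accelerated rate. Below the boundary, no parameter sequence works. The noisy boundary for $\delta_*<1$ and the boundaries for structured pilots are not determined here.

\appendix

\subsection{Preliminaries}

We use four standard facts, in which $C_0$ is an absolute constant and $x\ge0$.
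\begin{enumerate}
\item[(F1)] An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\ell x$ with probability at most $e^{-x^2/2}$. With probability at least $1-2e^{-x^2/2}$, an $n\times m$ standard Gaussian matrix has norm at most $\sqrt n+\sqrt m+x$ and, if $n\ge m$, least singular value at least $\sqrt n-\sqrt m-x$ \cite{ds}.
\item[(F2)] For a locally Lipschitz function $f\ge0$ of a standard Gaussian vector and $p\ge2$, we have $\|f-\E f\|_{L^p}\le C_0\sqrt p\,\|\nabla f\|_{L^p}$ \cite{pisier}. By Markov's inequality, $|f-(\E f^2)^{1/2}|\le4C_0\sqrt p\,\|\nabla f\|_{L^p}$ with probability at least $1-e^{-p}$.
\item[(F3)] If $\bm U$ has $j$ independent rows uniform on the unit sphere of $\mathbb R^M$, then with probability at least $1-2e^{-x^2}$, every unit vector $\bm w$ satisfies $\big|\sqrt M\|\bm U\bm w\|-\sqrt j\big|\le C_0(\sqrt M+x)$ \cite[Theorem 4.6.1]{vershynin}.
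\item[(F4)] Let $M\ge2$. An $\ell$-Lipschitz function of independent uniform unit vectors in $\mathbb R^M$ and independent $\mathcal N(0,1/M)$ variables deviates from its mean by more than $\ell x$ with probability at most $2e^{-Mx^2/4}$. This follows from the tensorized logarithmic Sobolev inequality \cite[Chapter 5]{bgl}.
\end{enumerate}
Since $I$ is convex and $I(0)=0$, the ratio $I(x)/x$ is increasing. Also $x/7\le I(x)\le x/2$ for $x\ge1$. In particular,
\begin{equation}\label{Md}
2\log N\le M\delta_0\le\max\{M,7\log N\}.
\end{equation}
The next lemma is the classical heavy-ball estimate.

\begin{lemma}\label{hb}
Let $0\le\rho<1$, and let $\bm H$ be symmetric with $\|\bm H\|\le2\rho/(1+\rho^2)$. If $\bm E^1=\bm H\bm E^0$ and $\bm E^{j+1}=(1+\rho^2)\bm H\bm E^j-\rho^2\bm E^{j-1}$ for $j\ge1$, then $\|\bm E^j\|_F\le(j+1)\rho^j\|\bm E^0\|_F$.
\end{lemma}
\begin{proof}
Write an eigenvalue of $\bm H$ as $2\rho\cos\omega/(1+\rho^2)$. On its eigenspace, $\bm E^j$ is $\bm E^0$ multiplied by
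\[
\rho^j\Big(\cos j\omega+\frac{1-\rho^2}{1+\rho^2}\cos\omega\,\frac{\sin j\omega}{\sin\omega}\Big),
\]
extended by continuity. The modulus of this factor is at most $(j+1)\rho^j$.
\end{proof}

\subsection{Proof of Theorem 1}

We choose $\tau$ small in terms of $\varepsilon$, then $\gamma$ small, then $c\le\gamma^4/8$ small, and finally $s$ large. The letter $C$ denotes constants that may depend on $\varepsilon$ and $\tau$, but not on $\gamma$ or $c$. The bounds on $K_1$ and $K_2$ follow from their definitions. Put
\[
a=\varepsilon/4,\qquad z=\sigma\sqrt{(L-s)M},\qquad \xi=\gamma/\sqrt{\log N}.
\]
Condition \eqref{above} gives
\begin{equation}\label{basic}
\begin{gathered}
L-s\ge\varepsilon s,\quad 1-\alpha\ge\varepsilon/2,\quad \rho\le1-a,\quad \alpha\delta_0\le1,\quad (1+d)\alpha\le2,\\
M\delta_0\sigma^2\le\um^2,\qquad \lambda_\infty^2\le2\um^2,\qquad 1+\SINR\ge(1+\varepsilon/5)(1+d).
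\end{gathered}
\end{equation}

We analyze the \emph{restricted run}, which is \eqref{net} with $\bm S$ replaced by $\bm A$. In this appendix, $\bm X^k$, $\bm X^*$, and $\Xo$ have rows indexed by $\cS$. The restricted run is independent of the inactive pilots. Let $\bm\Pi_T$ be the orthogonal projection onto the range of $\bm A_T$, and let $\bm\Pi_T^\perp=\bm I-\bm\Pi_T$. The residual splits into two parts with orthogonal ranges:
\[
\bm R^k=\bm Y-\bm A\bm X^k=\bm Q^k+\bm Z_\perp,\qquad \bm Q^k=\bm A(\Xo-\bm X^k),\qquad \bm Z_\perp=\bm\Pi_{\cS}^\perp\bm Z .
\]
By induction, the full network equals the restricted run padded with zeros through layer $k$, provided that
\begin{equation}\label{nfp}
\gamma_j\|\bm s_i\T\bm R^j\|\le\theta_j\qquad\text{for all } i\notin\cS\text{ and } j<k .
\end{equation}

\subsubsection{Estimates for the active pilots}

By (F1), \eqref{Md}, and \eqref{basic}, the following hold with probability at least $1-C/N$:
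\begin{gather}
\text{the singular values of $\bm A$ lie in }[1-\rho,1+\rho]\subseteq[a,2],\label{e1}\\
\|\bm Q^0\|_F\le q_0,\qquad \max_i\|\Xo_i-\bm X^*_i\|\le3\sigma\sqrt{M\delta_0}/a,\label{e2}\\
\|\bm Z_\perp\|_F\le(1+\gamma)z,\qquad \|\bm Z_\perp\|\le(M^{-1/2}+\xi)z.\label{e3}
\end{gather}
Here we used $\bm Q^0=\bm A\bm X^*+\bm\Pi_{\cS}\bm Z$ and the following facts, which hold given $\bm A$ satisfying \eqref{e1}. Each row of $\Xo-\bm X^*=\bm A^\dagger\bm Z$ is $\mathcal N(\bm 0,v^2\bm I_M)$ for some $v\le\sigma/a$. The matrix $\bm Z_\perp$ is isometric to $\sigma$ times an $(L-s)\times M$ standard Gaussian matrix. The last sentence of Theorem~1 follows from \eqref{e2} and \eqref{Md}.

Next, for nonempty $J\subseteq\cS$, write
\[
T=\cS\setminus J,\qquad u=|J|,\qquad n=L-s+u,\qquad x=\|\bm X^*_J\|_F^2\ge u\um^2 .
\]
Let $\bm D^J=\bm\Pi_T^\perp\bm A_J\Xo_J$. This is the value of $\bm A(\Xo-\bm X)$ when $\bm X$ is the least-squares fit on $T$. Define $m_1,m_2>0$ by
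\begin{equation}
m_1^2=\frac nL\,x+uM\sigma^2,\qquad m_2^2=\frac{n(n+u+1)}{L^2}\,x+\frac{nu}{L}M\sigma^2 .
\end{equation}
Note that $m_1^2+z^2=(n/L)(x+LM\sigma^2)$ and
\[
\frac{nx}{u(x+LM\sigma^2)}\ge\frac{L-(s-u)}{s+LM\sigma^2/\um^2-(s-u)}\ge\SINR,
\]
where the last step uses $\SINR\ge1$. Hence
\begin{equation}\label{key}
m_2^2\ge\frac{n^2}{L^2}\,x+\frac uL(m_1^2+z^2)\ge(1+\SINR)\,\frac uL\,(m_1^2+z^2).
\end{equation}
This inequality is the source of the sharp constant.

\begin{lemma}\label{unif}
With probability at least $1-C/N$, every nonempty $J\subseteq\cS$ satisfies
\begin{equation}\label{u1}
\big|\|\bm D^J\|_F-m_1\big|+\big|\|\bm A_J\T\bm D^J\|_F-m_2\big|\le\gamma(m_1+\um\sqrt s),
\end{equation}
and every nonempty $J\subseteq\cS$ with $u\le16\tau s/a^2$ satisfies
\begin{equation}\label{u2}
\bm A_J\T\bm\Pi_T^\perp\bm A_J\succeq(1-\varepsilon/20)(1-\alpha)\bm I .
\end{equation}
\end{lemma}
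\begin{proof}
We first bound $\|\bm X^*_J\|$. Let $j=\lceil s/\kappa^2\rceil$. There are at most $(e\kappa^2)^j$ sets of $j$ rows. By (F3) and a union bound, with probability at least $1-2e^{-j}$, every $j$-row submatrix of $\bm U$ has squared norm at most $b=C(1+j\log(e\kappa^2)/M)$. Thus, for a unit vector $\bm w$, the $j$ largest numbers $(\bm U_i\bm w)^2$ sum to at most $b$, and each of the others is at most $b/j$. Consequently,
\[
\|\bm X^*_J\|^2\le\mu^2b+xb/j\le(b/j)(2s\um^2+x).
\]
By \eqref{Md} and \eqref{basic}, $\alpha b/j\le C(s^{2c-1}+c+1/\log N)\le\gamma^4$. Since $x\le2m_1^2/\varepsilon$, we obtain
\begin{equation}\label{op}
\sqrt\alpha\,\|\bm X^*_J\|\le C\gamma^2(m_1+\um\sqrt s)\qquad\text{for all }J .
\end{equation}

Now fix $J$ and condition on $\bm X^*$ and $\bm A_T$. In an orthonormal basis of the range of $\bm\Pi_T^\perp$, the matrices $\bm\Pi_T^\perp\bm A_J$ and $\bm\Pi_T^\perp\bm Z$ are $\bm G/\sqrt L$ and $\sigma\bm H$, where $\bm G\in\mathbb R^{n\times u}$ and $\bm H\in\mathbb R^{n\times M}$ are independent standard Gaussian matrices. With $\bm\Pi_{\bm G}$ the projection onto the range of $\bm G$,
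\[
\|\bm D^J\|_F=\Big\|\frac{\bm G\bm X^*_J}{\sqrt L}+\sigma\bm\Pi_{\bm G}\bm H\Big\|_F,\qquad
\|\bm A_J\T\bm D^J\|_F=\Big\|\frac{\bm G\T\bm G\bm X^*_J}{L}+\frac{\sigma\bm G\T\bm H}{\sqrt L}\Big\|_F .
\]
Given $\bm G$, the first quantity is $\sigma$-Lipschitz in $\bm H$ and has root mean square $(\|\bm G\bm X^*_J\|_F^2/L+uM\sigma^2)^{1/2}$. The latter is $\|\bm X^*_J\|/\sqrt L$-Lipschitz in $\bm G$ and has root mean square $m_1$. The second quantity has root mean square $m_2$, because $\E(\bm G\T\bm G)^2=n(n+u+1)\bm I$. Its gradient has norm at most
\[
2\|\bm G\|\,\|\bm X^*_J\|/L+\sigma(\|\bm G\|+\|\bm H\|)/\sqrt L .
\]
By (F1), the $L^{2s}$ norms of $\|\bm G\|$ and $\|\bm H\|$ are at most $C\sqrt L$ and $C(\sqrt L+\sqrt M)$. Three applications of (F2) with $p=2s$ therefore bound the left side of \eqref{u1} by
\[
C\sqrt\alpha\,\|\bm X^*_J\|+C\sigma\sqrt s\,(1+\sqrt{M/L}),
\]
except with probability $3e^{-2s}$. This permits a union bound over all $2^s$ sets. By \eqref{Md} and \eqref{basic}, $\sigma(1+\sqrt{M/L})\le\um\big((\log N)^{-1/2}+L^{-1/2}\big)\le\gamma^2\um$. Together with \eqref{op}, this proves \eqref{u1}.

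The matrix in \eqref{u2} is $\bm G\T\bm G/L$. Let $y=\varepsilon\sqrt{L-s}/80$, so that $y^2\ge\varepsilon^3s/6400$. For small $\tau$, the sets in question have $\sqrt u\le y$, and there are at most $e^{y^2/4}$ of them. By (F1), the least singular value of $\bm G$ is at least $(1-\varepsilon/40)\sqrt{L-s}$ for all of them, except with probability $2e^{-y^2/4}$. This proves \eqref{u2}.
\end{proof}

\subsubsection{Proof of no-false-positive property}

We show that a layer creates no false positive as long as
\begin{equation}\label{track}
\|\bm Q^k\|_F\le(1+\sqrt\gamma)\,q_k .
\end{equation}

\begin{lemma}\label{inactive}
With probability at least $1-N^{-\varepsilon/6}/2$, \eqref{e1}--\eqref{e3} hold and every $i\notin\cS$ satisfies $\|\bm s_i\|\le2$, $\|\bm s_i\T\bm Z_\perp\|\le\lambda_\infty$, and $\|\bm s_i\T\bm R^k\|\le\lambda_k$ for each $k<K_2$ at which \eqref{track} holds.
\end{lemma}
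\begin{proof}
Let $\Gamma_k^2=L\lambda_k^2/(1+d)$. Then $\Gamma_k^2\ge q_k^2+z^2$ and $\Gamma_k^2\ge\tau s\um^2/2$. We first show that, with high probability, the residual is spread evenly over the receive dimensions at each $k<K_2$ satisfying \eqref{track}:
\begin{equation}\label{iso}
\|\bm Q^k\|\le\|\bm Q^k\|_F/\sqrt M+\xi\Gamma_k .
\end{equation}
This is trivial for $M=1$. If $2^k>s^{1/4}$, then \eqref{track} gives $\|\bm Q^k\|_F\le8\mu s^{1/2-\gamma^4/4}\le\xi\Gamma_k$, because $\kappa\log N\le s^{\gamma^4/8}$.

It remains to treat $M\ge2$ and $2^k\le s^{1/4}$. Condition on $\bm A$ satisfying \eqref{e1}. The restricted run is
\[
\bm X^{k+1}=P_{\theta_k,\eta_k}\big((\bm I-\gamma\bm A\T\bm A)\bm X^k+\gamma\bm A\T\bm A\Xo\big),
\]
and the proximal operator is $2$-Lipschitz since $2\theta_k\eta_k=1/2$. For $\gamma\le1/8$, induction shows that $\bm X^k$ is a $(2^k-1)$-Lipschitz function of $\Xo$ in Frobenius norm. Write $\bm Z=\sigma\sqrt M\bm Z'$, where $\bm Z'$ has $\mathcal N(0,1/M)$ entries. Then $\bm Q^k$ is $\ell$-Lipschitz in $(\bm U,\bm Z')$, with $\ell=2^{k+2}\mu/a$.

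The run commutes with right multiplication by orthogonal matrices, and the law of $\Xo$ is invariant under it. Hence $m=\E\|\bm Q^k\bm w\|$ is the same for all unit vectors $\bm w$. Take a $1/4$-net of the unit sphere that contains the coordinate vectors and has at most $10^M$ points. By (F4), except with probability $N^{-2}$, every point of the net satisfies
\[
\big|\|\bm Q^k\bm w\|-m\big|\le y,\qquad y=4\ell\sqrt{\log N}.
\]
The net bound for quadratic forms gives $\|(\bm Q^k)\T\bm Q^k-m^2\bm I\|\le2y(2m+y)$, so $\|\bm Q^k\|\le m+2y$. The coordinate vectors give $\|\bm Q^k\|_F/\sqrt M\ge m-y$. Finally, $3y\le Cs^{1/4}\mu\sqrt{\log N}\le\xi\Gamma_k$. This proves \eqref{iso}.

Put $\Gamma=(1+\sqrt\gamma)\Gamma_k$, and define $M'$ by $M'^{-1/2}=M^{-1/2}+2\xi$. Since $(\bm R^k)\T\bm R^k=(\bm Q^k)\T\bm Q^k+\bm Z_\perp\T\bm Z_\perp$, the bounds \eqref{e3}, \eqref{track}, and \eqref{iso} give
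\[
\|\bm R^k\|_F\le\Gamma,\qquad \|\bm R^k\|\le\Gamma/\sqrt{M'}.
\]
Condition on $(\bm A,\bm X^*,\bm Z)$. For $i\notin\cS$, the variable $LM'\|\bm s_i\T\bm R^k\|^2/\Gamma^2$ is distributed as $\sum_jy_jg_j^2$, with independent standard normal $g_j$, weights $y_j\in[0,1]$, and $\sum_jy_j\le M'$. Let $d_1=(1+\varepsilon/4)\delta_0$ and $h=d_1/(1+d_1)$. From $1-hy_j\ge(1-h)^{y_j}$ we get $\E\exp(\frac h2\sum_jy_jg_j^2)\le(1+d_1)^{M'/2}$. Markov's inequality yields
\[
\PP\big(\|\bm s_i\T\bm R^k\|^2>(1+d_1)\Gamma^2/L\big)\le e^{-M'I(d_1)} .
\]
For small $\gamma$, we have $(1+d_1)\Gamma^2/L\le\lambda_k^2$. Moreover, $MI(d_1)\ge(1+\varepsilon/4)\log N$ and $I(d_1)\ge1/7$, so
\[
\sqrt{\frac{\log N}{M'I(d_1)}}\le(1+\varepsilon/4)^{-1/2}+6\gamma\le(1+\varepsilon/5)^{-1/2}.
\]
Thus $\|\bm s_i\T\bm R^k\|>\lambda_k$ has conditional probability at most $N^{-1-\varepsilon/5}$. The same calculation with $\bm Q^k$ and $q_k$ replaced by zero applies to $\bm Z_\perp$ and $\lambda_\infty$. Also $\PP(\|\bm s_i\|>2)\le e^{-L/2}$. A union bound over $i$ and over $k<K_2\le2C_\varepsilon\log N$ completes the proof.
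\end{proof}

\subsubsection{Convergence analysis}

From now on we work on the events of Lemmas \ref{unif} and \ref{inactive}, and the argument is deterministic. Let $K=K_2$ if \eqref{sep} holds, and $K=K_1$ otherwise.

Condition \eqref{sep} implies
\begin{equation}\label{sep2}
(1-\alpha)\|\Xo_i\|\ge(1+\varepsilon/7)\lambda_\infty\qquad\text{for all }i\in\cS .
\end{equation}
If the first term attains the maximum defining $\lambda_\infty^2$, this follows from $(1+\varepsilon)/(1+\varepsilon/2)\ge(1+\varepsilon/7)^2$. Otherwise $M\delta_0\sigma^2\le2\tau\um^2/\varepsilon$. Then \eqref{e2} gives $\|\Xo_i\|\ge\um/2$, and \eqref{sep2} holds because $\tau$ is small.

\emph{Layers without momentum.} For any $\bm X$, let $J_k(\bm X)=\{i:\|\bm X_i\|<2\gamma\lambda_k\}$. We claim that
\begin{equation}\label{count}
\lambda_k^2|J_k(\bm X)|\le C\big(q_k^2+\|\bm A(\Xo-\bm X)\|_F^2\big),\qquad k\le K .
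\end{equation}
For $k\le K_1$, we have $q_k\ge\tau\um\sqrt s/2$, so $\lambda_k^2s\le2\um^2s+2q_k^2\le Cq_k^2$. For $K_1<k\le K$, we have $\lambda_k^2\le\lambda_\infty^2+2\tau^2\um^2$ and hence $\lambda_k\le(1+\tau)\lambda_\infty$. By \eqref{sep2}, every $i\in J_k(\bm X)$ then has $\|\Xo_i-\bm X_i\|\ge\lambda_k/2$. Therefore
\begin{equation}\label{count2}
\lambda_k^2|J_k(\bm X)|\le4\|\bm A(\Xo-\bm X)\|_F^2/a^2,\qquad K_1<k\le K,
\end{equation}
which completes the proof of \eqref{count}.

Define
\[
F_k(\bm X)=\|\bm A(\Xo-\bm X)\|_F^2-2\gamma\sum_{i\in\cS}\Big(\lambda_k-\frac{\|\bm X_i\|}{2\gamma}\Big)_+^2 .
\]
Up to an additive constant, this is twice the MCP objective of layer $k$. The subtracted term is at most $2\gamma\lambda_k^2|J_k(\bm X)|$. So, by \eqref{count},
\begin{equation}\label{FQ}
F_k(\bm X)\le q_k^2\quad\Longrightarrow\quad\|\bm A(\Xo-\bm X)\|_F\le(1+C\gamma)q_k\le(1+\sqrt\gamma)q_k .
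\end{equation}

We prove by induction that $F_k(\bm X^k)\le q_k^2$ for all $k\le K$. The case $k=0$ follows from \eqref{e2}. Assume the claim for some $k<K$, and put
\[
\bm\Delta=\bm X^{k+1}-\bm X^k,\qquad \bm V=\bm A\T\bm Q^k,\qquad J=J_k(\bm X^{k+1}),\qquad T=\cS\setminus J,\qquad u=|J|.
\]
The matrix $\bm X^{k+1}$ minimizes $\gamma^{-1}\|\bm X-\bm X^k-\gamma\bm V\|_F^2-2\gamma\sum_i(\lambda_k-\|\bm X_i\|/(2\gamma))_+^2$. Comparing with $\bm X=\bm X^k$ and using $\|\bm A\|^2\le4\le1/(2\gamma)$ gives
\[
F_k(\bm X^{k+1})\le F_k(\bm X^k)-\|\bm\Delta\|_F^2/(2\gamma).
\]
Hence $\|\bm Q^{k+1}\|_F\le2q_k$ by \eqref{FQ}, and $\lambda_k^2u\le Cq_k^2$ by \eqref{count}. Since $(1-\gamma^4)\lambda_k\le\lambda_{k+1}\le\lambda_k$, replacing $F_k$ by $F_{k+1}$ at $\bm X^{k+1}$ adds at most $4\gamma^5\lambda_k^2u\le\gamma^4q_k^2$. Thus
\[
F_{k+1}(\bm X^{k+1})\le\min\{q_k^2,\|\bm Q^k\|_F^2\}-\|\bm\Delta\|_F^2/(2\gamma)+\gamma^4q_k^2 .
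\]
As $q_{k+1}^2\ge(1-2\gamma^4)q_k^2$, the induction step is complete unless
\begin{equation}\label{stall}
\|\bm Q^k\|_F\ge(1-\gamma)q_k\qquad\text{and}\qquad\|\bm\Delta\|_F\le\gamma^2q_k .
\end{equation}

We show that \eqref{stall} is impossible. The proximal operator leaves the rows in $T$ unchanged and moves the others by at most $\gamma\lambda_k$. Under \eqref{stall}, this gives
\[
\|\bm V_T\|_F\le\gamma q_k,\qquad \|\bm V_J\|_F\le\lambda_k\sqrt u+\gamma q_k,\qquad \|\bm X^k_J\|_F\le2\gamma\lambda_k\sqrt u+\gamma^2q_k\le C\gamma q_k .
\]
With the convention $\bm D^\emptyset=\bm 0$, we have $\bm Q^k-\bm D^J=\bm\Pi_T\bm Q^k-\bm\Pi_T^\perp\bm A_J\bm X^k_J$. Since $\|\bm\Pi_T\bm Q^k\|_F\le\|\bm V_T\|_F/a$, it follows that $\|\bm Q^k-\bm D^J\|_F\le C\gamma q_k$. Consequently,
\begin{equation}\label{near}
\big|\|\bm D^J\|_F-q_k\big|\le C\gamma q_k,\qquad \|\bm A_J\T\bm D^J\|_F\le\lambda_k\sqrt u+C\gamma q_k ,
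\end{equation}
and in particular $u\ge1$. The columns of $\bm D^J$ lie in the range of $\bm A$ and are orthogonal to $\bm A_T$. So $\|\bm A_J\T\bm D^J\|_F\ge a\|\bm D^J\|_F\ge aq_k/2$. Combining this with \eqref{near}, we obtain
\begin{equation}\label{small}
q_k\le C\lambda_k\sqrt u,\qquad \|\bm A_J\T\bm D^J\|_F\le(1+C\gamma)\lambda_k\sqrt u .
\end{equation}

Suppose first that $k\le K_1$, so that $\um\sqrt s\le Cq_k$. By \eqref{u1}, \eqref{near}, and \eqref{small}, we have $|m_1-q_k|\le C\gamma q_k$ and $m_2^2\le(1+C\gamma)u\lambda_k^2$. On the other hand, $m_2^2\ge\varepsilon^2u\um^2/4$. The definition of $\lambda_k$, \eqref{key}, and \eqref{basic} then give
\[
u\lambda_k^2\le\tau u\um^2+(1+d)\frac uL(q_k^2+z^2)\le\Big(\frac{4\tau}{\varepsilon^2}+\frac{1+C\gamma}{1+\varepsilon/5}\Big)m_2^2 .
\]
For small $\tau$ and then small $\gamma$, these inequalities contradict each other.

Suppose next that $K_1<k<K$. By \eqref{count2}, $u\le16q_k^2/(a^2\lambda_k^2)\le16\tau s/a^2$. Hence \eqref{u2} and \eqref{sep2} apply, and
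\[
\|\bm A_J\T\bm D^J\|_F\ge(1-\varepsilon/20)(1-\alpha)\|\Xo_J\|_F\ge\frac{(1-\varepsilon/20)(1+\varepsilon/7)}{1+\tau}\lambda_k\sqrt u\ge(1+\varepsilon/20)\lambda_k\sqrt u .
\]
This contradicts \eqref{small}, and the induction is complete.

By \eqref{FQ}, the bound \eqref{track} holds for all $k\le K$. Lemma~\ref{inactive} gives \eqref{nfp}, so the full network equals the restricted run through layer $K$. Also $\|\bm X^k-\Xo\|_F\le2q_k/a$. This proves \eqref{lin} for $k\le K$.

To count the missed devices, let $J$ now be the set of zero rows of $\bm X^{K_1}$, and suppose that it is nonempty. Then $\|\bm D^J\|_F\le2\|\Xo_J\|_F\le4\tau\um\sqrt s/a$. By \eqref{u1}, $(1-\gamma)m_1\le(4\tau/a+\gamma)\um\sqrt s$. Since $m_1^2\ge\varepsilon|J|\um^2/2$, we get $|J|\le\varepsilon s$. This proves (i).

\emph{Layers with momentum.} Assume \eqref{sep}. By \eqref{e1}, Lemma~\ref{hb} applies with $\bm H=\bm I-\bm A\T\bm A/(1+\rho^2)$ and $\bm E^0=\bm X^{K_2}-\Xo$. Since $(j+1)\rho^j\le1/(1-\rho)\le1/a$, its sequence satisfies
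\[
\|\bm E^j\|_F\le(2\gamma\um/a)(j+1)\rho^j\le C\gamma\lambda_\infty .
\]
We show by induction that layer $K_2+j$ of the full network is $\Xo+\bm E^j$, padded with zeros. Suppose that this holds up to $j$. By \eqref{par}, the next input of the proximal operator on $\cS$ is $\Xo+\bm E^{j+1}$. By \eqref{sep2}, its rows have norm at least $(1+\varepsilon/7-C\gamma)\lambda_\infty>\bar\theta$, so hard thresholding leaves them unchanged. For $i\notin\cS$, the input has norm at most
\[
\|\bm s_i\T\bm Z_\perp\|+\|\bm s_i\|\,\|\bm A\|\,\|\bm E^j\|_F\le(1+C\gamma)\lambda_\infty\le\bar\theta,
\]
so the row stays zero. This proves \eqref{acc} and Theorem~1. \hfill$\square$

\subsection{Proof of Theorem 2}

By scaling, we may take $\um=1$. The symbols $d$ and $\tau$ are redefined in this appendix. Choose $\zeta$ small in terms of $\varepsilon$, then $\tau$ small, and then $s$ large. Set
\[
c=\varepsilon/10,\qquad t=\lceil\tau s\rceil\le\min\{\varepsilon,\zeta^2/4\}\,s,\qquad p=N^{-1+\varepsilon/8},\qquad d=(1-\varepsilon/2)\delta_* .
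\]
Then $d\ge1/2$ and $MI(d)\le(1-\varepsilon/2)\log N$. By \eqref{Md} and $\delta_*\ge1$, we also have $M\le7\log N$ and $\log N\le Md\le7\log N$. Let $\pi$ be the law $\mathcal N(\bm 0,\bm I_L/L)$ of a pilot.

\subsubsection{Reduction to a fixed set of devices}

For a set $J$ of pilots, run \eqref{net} on the same $\bm Y$ using only these pilots. Let $\bm R^j(J)$ be the residuals, and let $V_k(J)$ be the set of rows that are nonzero in at least one layer $j\le k$. Define
\[
\Omega_k(J)=\bigcup_{j<k}\big\{\bm v\in\mathbb R^L:\ |\gamma_j|\,\|\bm v\T\bm R^j(J)\|>\theta_j\big\}.
\]
A row that has so far been zero receives the input $\gamma_j\bm s_i\T\bm R^j(J)$. Induction on $k$ therefore gives two facts.
\begin{enumerate}
\item[(a)] $V_k(J)=\{i\in J:\bm s_i\in\Omega_k(J)\}$.
\item[(b)] Let $J'\subseteq J$. The runs on $J$ and $J'$ agree through layer $k$, up to zero rows, if $V_k(J)\subseteq J'$. They also agree if no pilot of $J\setminus J'$ lies in $\Omega_k(J')$.
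\end{enumerate}
Let $\mathcal B$ be the event that $V_k(\{1,\dots,N\})$ is a subset of $\cS$ of size at least $t$ for some $k$. It suffices to bound $\PP(\mathcal B)$. For $T\subseteq\cS$ with $|T|=t$, let
\[
\mathcal E_T=\{\text{for some }k,\ V_k(T)=T\text{ and }\pi(\Omega_k(T))\le p\}.
\]
This event depends only on $(\bm S_T,\bm Y)$.

Let $k_*$ be the first $k$ with $|V_k(\cS)|\ge t$. On $\mathcal B$, this index is finite, and by (a) and (b) no inactive pilot lies in $\Omega_{k_*}(\cS)$. The inactive pilots are independent of the run on $\cS$. Hence the part of $\mathcal B$ on which $\pi(\Omega_{k_*}(\cS))>p$ has probability at most $(1-p)^{N-s}$.

On the rest of $\mathcal B$, choose $T$ of size $t$ with $V_{k_*-1}(\cS)\subseteq T\subseteq V_{k_*}(\cS)$. By (b), the runs on $T$ and $\cS$ agree through layer $k_*-1$. So $\Omega_{k_*}(T)=\Omega_{k_*}(\cS)$, and $\mathcal E_T$ occurs by (a). By symmetry, for any fixed $T$ of size $t$,
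\begin{equation}\label{red}
\PP(\mathcal B)\le e^{-pN/2}+(e/\tau)^t\,\PP(\mathcal E_T).
\end{equation}

\subsubsection{Pilots independent of the observation}

Let $\mathbb Q$ be any law under which the pilots in $T$ are i.i.d.\ with law $\pi$ and independent of $\bm Y$. We claim that
\begin{equation}\label{null}
\mathbb Q(\mathcal E_T)\le(e^3p)^t .
\end{equation}
Add $n=\lceil t/p\rceil$ fresh pilots with law $\pi$, and let $J$ consist of these and $T$. On $\mathcal E_T$, take the first $k$ that witnesses the event. With conditional probability at least $(1-p)^n\ge e^{-3t}$, no fresh pilot lies in $\Omega_k(T)$, and then $V_k(J)=T$ by (b).

The sets $V_k(J)$ increase with $k$, so at most one set of size $t$ occurs among them. The $n+t$ pilots are exchangeable given $\bm Y$, and the network treats all rows alike. Hence $T$ occurs among these sets with probability at most $\binom{n+t}{t}^{-1}\le p^t$. This proves \eqref{null}, with no restriction on the depth.

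\subsubsection{Change of measure}

Condition on $\bm U_{\cS\setminus T}$. Then $\bm Y=\bm S_T\bm U_T+\bm W$, where $\bm W$ is independent of $(\bm S_T,\bm U_T)$ and has i.i.d.\ centered Gaussian rows with covariance
\[
\bm\Sigma=\bm U_{\cS\setminus T}\T\bm U_{\cS\setminus T}/L+\sigma^2\bm I .
\]
By (F3) and \eqref{below}, except with probability $2e^{-\zeta^2s}$,
\[
\bm\Sigma\succeq\frac{1-\varepsilon/2}{M\,\SINR}\,\bm I\succeq\frac1{Md}\,\bm I .
\]
In that case we may write $\bm W=\bm W_0+\bm W_1$ with independent Gaussian terms, where $\bm W_0$ has i.i.d.\ $\mathcal N(0,1/(Md))$ entries. Put $\bm Y_0=\bm S_T\bm U_T+\bm W_0$, so that $\bm Y=\bm Y_0+\bm W_1$.

Let $\mathbb Q$ be the law of $(\bm S_T,\bm Y_0,\bm W_1)$ when $\bm Y_0$ is replaced by $\bm W_0$. The true conditional law has density
\[
\Lambda=\E_{\bm U'}\exp\Big(Md\,\langle\bm S_T\T\bm Y_0,\bm U'\rangle-\frac{Md}2\|\bm S_T\bm U'\|_F^2\Big)
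\]
with respect to $\mathbb Q$, where $\bm U'$ is an independent copy of $\bm U_T$.

Let $\mathcal G$ be the event that the singular values of $\bm S_T$ lie in $[1-\zeta,1+\zeta]$ and
\[
\|\bm S_T\T\bm Y_0\|_F\le(1+\zeta)^3\sqrt{t(1+1/d)} .
\]
By (F1), the first requirement fails with probability at most $2e^{-\zeta^2s/8}$. When it holds, condition on $(\bm S_T,\bm U_T)$. The norm $\|\bm S_T\T\bm Y_0\|_F$ then has root mean square at most $(1+\zeta)^2\sqrt{t(1+1/d)}$, and it is $(1+\zeta)/\sqrt{Md}$-Lipschitz in the standardized entries of $\bm W_0$. So the second requirement fails with probability at most $e^{-\zeta^2tMd/2}\le N^{-\zeta^2t/2}$.

To bound $\Lambda$ on $\mathcal G$, let $\bm w$ be a uniform unit vector and let $\bm g\sim\mathcal N(\bm 0,\bm I_M/(M(1+d)))$. The function $\bm v\mapsto\E e^{\langle\bm v,\bm w\rangle}$ is nondecreasing in $\|\bm v\|$. Conditioning on $\|\bm g\|$ therefore gives
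\begin{equation}\label{mgf}
\exp\Big(\frac{\|\bm v\|^2}{2M(1+d)}\Big)=\E e^{\langle\bm v,\bm g\rangle}\ge\PP(\|\bm g\|\ge1)\,\E e^{\langle\bm v,\bm w\rangle}.
\end{equation}
By Stirling's formula, the $\chi^2_M$ density $f$ is at least $1/(C\sqrt M)$ on $[M,M+2]$, with $C$ absolute. A change of variables and restriction to $[M,M+1/d]$ yield
\[
\PP(\|\bm g\|\ge1)=(1+d)^{M/2}\int_M^\infty e^{-dy/2}f(y)\,\mathrm dy\ge\frac{e^{-MI(d)-1/2}}{Cd\sqrt M}\ge\frac{e^{-MI(d)}}{C'\log N}.
\]
On $\mathcal G$, we have $\|\bm S_T\bm U'\|_F^2\ge(1-\zeta)^2t$ for every $\bm U'$. Applying \eqref{mgf} to each row with $\bm v=Md\,\bm Y_0\T\bm s_i$, we find
\[
\frac{\log\Lambda}{t}\le\frac{Md}2\big[(1+\zeta)^6-(1-\zeta)^2\big]+MI(d)+\log(C'\log N)\le(1-\varepsilon/4)\log N .
\]
With \eqref{null}, this bounds the conditional probability of $\mathcal E_T\cap\mathcal G$ by $(e^3N^{-\varepsilon/8})^t$. Substituting into \eqref{red} gives
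\[
\PP(\mathcal B)\le e^{-N^{\varepsilon/8}/2}+(e/\tau)^t\Big[4e^{-\zeta^2s/8}+N^{-\zeta^2t/2}+\big(e^3N^{-\varepsilon/8}\big)^t\Big].
\]
For small $\tau$, we have $(e/\tau)^t\le e^{\zeta^2s/16}$. For large $s$, and hence large $N$, each of the last two terms contributes at most $e^{-t}$. Thus $\PP(\mathcal B)\le\exp(-s^c)$. \hfill$\square$

\subsection{Proof of Theorem 3}

Put $\nu=\mu_B\epsilon_z$, so that $\|\bm B\bm Z\|_F\le\nu\le\um/12$. We use hard thresholding in all layers. Define $e_0=\mu$ and $e_{k+1}=c_{\phi s}e_k+2\nu$, and let $K_0$ be the first $k$ with $e_k\le\um/4$. Since $e_k\le c_{\phi s}^k\mu+\um/6$, the stated bound on $K_0$ holds.

For $k<K_0$, take $\gamma_k=1$, $\beta_k=0$, and $\theta_k=s\phi e_k+\nu$. Suppose that $\bm X^k$ is supported in $\cS$ and has row errors at most $e_k$. The input of an inactive row then has norm at most $\theta_k$, so that row stays zero. An active row has new error at most $(s-1)\phi e_k+\nu+\theta_k=e_{k+1}$. By induction, both properties hold up to layer $K_0$.

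For $k\ge K_0$, take $\theta_k=\um/2$ and $\gamma_k=1+\beta_k$, with $\beta_{K_0}=0$ and $\beta_k=\rho_0^2$ afterwards. Since $(s-1)\phi<1/2$, we have $\beta_k<1/11$. Let $\bm H=\bm I-(\bm B\bm S)_{\cS,\cS}$. If no false positive has occurred, the input on $\cS$ differs from $\bm X^*_{\cS}$ by
\[
(1+\beta_k)\big[\bm H(\bm X^k-\bm X^*)_{\cS}+(\bm B\bm Z)_{\cS}\big]-\beta_k(\bm X^{k-1}-\bm X^*)_{\cS}.
\]
If the row errors since layer $K_0$ are at most $\um/4$, the rows of this matrix have norm at most $\frac{12}{11}(\frac18+\frac1{12})\um+\frac1{44}\um=\um/4$. The inactive inputs have norm at most $\frac{12}{11}(\frac14+\frac1{12})\um<\um/2$. By induction, thresholding keeps exactly the rows in $\cS$ in every later layer, and the recursion is affine.

Its fixed point is $\hat{\bm X}=\bm X^*_{\cS}+(\bm I-\bm H)^{-1}(\bm B\bm Z)_{\cS}$. By Gershgorin's theorem, $\|\bm H\|\le(s-1)\phi=2\rho_0/(1+\rho_0^2)<1/2$. Hence $\|\hat{\bm X}-\bm X^*_{\cS}\|_F\le2\nu$ and $\|\bm X^{K_0}_{\cS}-\hat{\bm X}\|_F\le\um\sqrt s/2$. Lemma~\ref{hb}, applied to $\bm E^j=\bm X^{K_0+j}_{\cS}-\hat{\bm X}$, completes the proof. \hfill$\square$

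\begin{thebibliography}{99}
\bibitem{liuyu} L. Liu and W. Yu, ``Massive connectivity with massive MIMO---Part I: Device activity detection and channel estimation,'' \emph{IEEE Trans. Signal Process.}, 2018.
\bibitem{lista} K. Gregor and Y. LeCun, ``Learning fast approximations of sparse coding,'' in \emph{Proc. ICML}, 2010.
\bibitem{chen18} X. Chen, J. Liu, Z. Wang, and W. Yin, ``Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{alista} J. Liu, X. Chen, Z. Wang, and W. Yin, ``ALISTA: Analytic weights are as good as learned weights in LISTA,'' in \emph{Proc. ICLR}, 2019.
\bibitem{shi} Y. Shi, H. Choi, Y. Shi, and Y. Zhou, ``Algorithm unrolling for massive access via deep neural network with theoretical guarantee,'' arXiv:2106.10426.
\bibitem{hyper} X. Chen, J. Liu, Z. Wang, and W. Yin, ``Hyperparameter tuning is all you need for LISTA,'' in \emph{Proc. NeurIPS}, 2021.
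\bibitem{zou} Y. Zou, Y. Zhou, X. Chen, and Y. C. Eldar, ``Proximal gradient-based unfolding for massive random access in IoT networks,'' \emph{IEEE Trans. Wireless Commun.}, vol. 23, no. 10, 2024. Statements are quoted from arXiv:2212.01839.
\bibitem{melnyk} O. Melnyk and S. Neumayer, ``Data-driven regularization for inverse problems,'' arXiv:2610.40048.
\bibitem{tropp} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2007.
\bibitem{fletcher} A. K. Fletcher and S. Rangan, ``Orthogonal matching pursuit: A Brownian motion analysis,'' arXiv:1105.5853.
\bibitem{wainwright} M. J. Wainwright, ``Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso),'' \emph{IEEE Trans. Inf. Theory}, 2009.
\bibitem{owj} G. Obozinski, M. J. Wainwright, and M. I. Jordan, ``Support union recovery in high-dimensional multivariate regression,'' \emph{Ann. Statist.}, vol. 39, no. 1, pp. 1--47, 2011.
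\bibitem{eldar} Y. C. Eldar and H. Rauhut, ``Average case analysis of multichannel sparse recovery using convex relaxation,'' arXiv:0904.0494.
\bibitem{djm} D. Donoho, I. Johnstone, and A. Montanari, ``Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising,'' arXiv:1111.1041.
\bibitem{dey} A. Dey and D. Donoho, ``Optimal vector compressed sensing using James Stein shrinkage,'' arXiv:2505.00326.
\bibitem{stomp} D. L. Donoho, Y. Tsaig, I. Drori, and J.-L. Starck, ``Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{zarka} J. Zarka, L. Thiry, T. Angles, and S. Mallat, ``Deep network classification by scattering and homotopy dictionary learning,'' arXiv:1910.03561.
\bibitem{ndaoud} M. Ndaoud, ``Scaled minimax optimality in high-dimensional linear regression: A non-convex algorithmic regularization approach,'' arXiv:2008.12236.
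\bibitem{polyak} B. T. Polyak, ``Some methods of speeding up the convergence of iteration methods,'' \emph{USSR Comput. Math. Math. Phys.}, 1964.
\bibitem{pedregosa} F. Pedregosa and D. Scieur, ``Acceleration through spectral density estimation,'' in \emph{Proc. ICML}, 2020.
\bibitem{ds} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{pisier} G. Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\end{thebibliography}

\end{document}
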